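# A Short Proof of the Convergence Rates of Evolution Strategies with Recombination and Line Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the $(\mu/\mu,\lambda)$-Evolution Strategy with an adaptive learning rate on the sphere function, with step-size proportional to the distance to the optimum. Gissler, Auger and Hansen established its almost sure linear rate, found the limit of this rate in large dimension, and specialized both results to a perfect half-line search. We give a short, self-contained proof of these statements.

The difficulty is to control the logarithm of the progress when the search direction, after ranking, is no longer Gaussian. We move the ranking into one indicator and bound the logarithm by a two-term expression whose mean is known exactly. Fatou's lemma then replaces the verification of uniform integrability. The same bound covers bounded learning rates and perfect line search, under a weaker hypothesis than the original one.

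## CCS CONCEPTS

• **Theory of computation → Bio-inspired optimization**.

## KEYWORDS

Evolution Strategy, learning rate, line search, linear convergence

## 1 INTRODUCTION

An Evolution Strategy (ES) minimizes a function $f:\mathbb R^n\to\mathbb R$ by ranking Gaussian perturbations of its current mean and moving towards the best of them. Throughout, $f$ is the sphere function $f(x)=\|x\|^2$.

The $(\mu/\mu,\lambda)$-ES considered here starts from $X_0\ne0$ and uses the step-size $\sigma_t=\alpha\|X_t\|$, with $\alpha>0$. Iteration $t+1$ draws independent standard Gaussian vectors $U_{t+1}^1,\dots,U_{t+1}^\lambda$, independently of the past. Let $\varphi$ be the permutation that puts the values $f(X_t+\sigma_tU^i_{t+1})$ in increasing order (ties have probability zero). The new mean is

$$X_{t+1}=X_t+\bar\kappa\big(X_t,\sigma_tS^\varphi_{U_{t+1}}\big)\,\sigma_tS^\varphi_{U_{t+1}},\qquad S^\varphi_U=\sum_{i=1}^\mu w_iU^{\varphi(i)}. \tag{1}$$

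The measurable function $\bar\kappa:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ returns the learning rate, at a constant cost of $C\ge0$ evaluations of $f$.

For $\bar\kappa=1$, Jebalia and Auger [8] obtained the linear rate from the law of large numbers (LLN). Gissler, Auger and Hansen [5] extended the analysis to (1). Their main result is the linear rate (Theorem 2.4 in [5]), together with its limit as $n\to\infty$ (Theorem 2.7) and their instances for perfect line search (Theorems 3.3 and 3.4). We prove all four. The variants in [5] where the learning rate depends on its previous value assume the ergodicity of a Markov chain and are not our subject. Strategies that adapt the step-size without knowing the optimum are analyzed in [4, 12].

The proof in [5] defers three lemmas to a supplement [6], one of them on uniform integrability. For integrability under perfect line search, it refers to an adaptation of a proof in [8]. Akimoto, Auger and Hansen [2, Section 2] explain why such limits are delicate even for a constant learning rate: the sorted samples are neither independent nor Gaussian. Their own analysis works with unsorted samples, but concerns the quality gain, which involves no logarithm.

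Our proof combines ideas that are individually known:

- The reduction to the LLN is that of [5, 8], and the almost sure limit in large dimension is computed as in [5].
- The ranking is removed by the classical formula for the joint law of order statistics [3]. A sum over all permutations plays this role in [5].
- Bounding a step by the best point on its line is the hit-and-run comparison of Jägersküpper [7], see also [1, Section 4.3]. For the (1+1)-ES, Morinaga et al. use it to bound the log-progress through a ratio of Gaussian squares [9, Lemma 5], see also [10, Lemma 3].
- The use of Fatou's lemma with a varying majorant is known as Pratt's lemma [11].

Our contribution is to show that the hit-and-run bound, applied to the *unsorted* weighted sum, settles all the integrability questions behind these four theorems.

Section 2 treats general learning rates, first in fixed dimension and then in the limit. Section 3 treats perfect line search, and Section 4 compares the proof with the original one.

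**Notations.** The integers $1\le\mu\le\lambda$ and the positive weights $\mathbf w=(w_1,\dots,w_\mu)$, of sum one, are fixed, and $\mu_{\mathrm w}=1/\sum_iw_i^2$. We write $[v]_k$ for the $k$-th coordinate of $v$, $e_1$ for the first basis vector, and $y^-=\max(0,-y)$. The tuple $U=(U^1,\dots,U^\lambda)$ consists of independent $\mathcal N(0,I_n)$ vectors. For independent standard normal variables $\mathcal N^1,\dots,\mathcal N^\lambda$ with increasing order statistics $\mathcal N^{\varphi(i)}$, we set $S^\varphi_{\mathcal N}=\sum_{i=1}^\mu w_i\mathcal N^{\varphi(i)}$.

## 2 LINEAR CONVERGENCE WITH AN ADAPTIVE LEARNING RATE

One iteration started from a unit vector $y$ ends at distance

$$\rho(y,U)=\big\|y+\alpha\bar\kappa(y,\alpha S_U^\varphi)S_U^\varphi\big\|$$

from the optimum, where $\varphi$ sorts the values $\|y+\alpha U^i\|$. We keep the labels of [5] for the assumptions.

**(A1)** Scaling-invariance: $\bar\kappa(x/r,v/r)=\bar\kappa(x,v)$ for all $x,v$ and all $r>0$.

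**(A2)** Isotropy: for every unit vector $y$, the variables $\rho(y,U)$ and $\rho(e_1,U)$ have the same law.

Remark 3.2 relates this wording of (A2) to the one in [5].

**Theorem 2.1.** *Assume (A1), (A2), and that $\ln\rho(e_1,U)$ is integrable. With $\kappa=\bar\kappa(e_1,\alpha S_U^\varphi)$, define*

$$\mathrm{CR}(\alpha,\mathbf w,\bar\kappa)=-\frac{\mathbb E\ln\rho(e_1,U)}{\lambda+C}=-\frac{\mathbb E\ln\big(1+2\alpha\kappa[S_U^\varphi]_1+\|\alpha\kappa S_U^\varphi\|^2\big)}{2(\lambda+C)}. \tag{2}$$

*Then, for every $t\ge0$,*

$$\frac1{\lambda+C}\,\mathbb E\ln\frac{\|X_{t+1}\|}{\|X_t\|}=-\mathrm{CR}(\alpha,\mathbf w,\bar\kappa), \tag{3}$$

*and almost surely*

$$\lim_{t\to\infty}\frac1{t(\lambda+C)}\ln\frac{\|X_t\|}{\|X_0\|}=-\mathrm{CR}(\alpha,\mathbf w,\bar\kappa). \tag{4}$$

*Proof.* The two forms in (2) agree by expanding $\rho^2$. Let $\nu$ be the law of $\rho(e_1,U)$. By integrability, $\nu(\{0\})=0$. Let $\mathcal F_t$ be generated by $X_0,U_1,\dots,U_t$, and suppose by induction that $X_t\ne0$ almost surely. Division by $\|X_t\|$ changes neither the ranking nor, by (A1), the learning rate. Hence

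$$Z_t:=\|X_{t+1}\|/\|X_t\|=\rho\big(X_t/\|X_t\|,\,U_{t+1}\big).$$

The first argument is $\mathcal F_t$-measurable and the second is independent of $\mathcal F_t$. By (A2), $\mathbb P(Z_t\in B\mid\mathcal F_t)=\nu(B)$ for every Borel set $B$. So $X_{t+1}\neq0$ almost surely, and $Z_t$ has law $\nu$ and is independent of $Z_0,\dots,Z_{t-1}$. This gives (3), and the strong LLN for $\sum_{k<t}\ln Z_k$ gives (4). □

Two elementary lemmas control the expectation in (2). The first removes the ranking.

**Lemma 2.2.** *Let $V^1,\dots,V^\lambda$ be i.i.d., let $h$ be a real measurable function such that $h(V^1)$ has no atoms, and let $\varphi$ sort the $h(V^i)$ increasingly. For measurable $g\ge0$,*

$$\mathbb E\,g(V^{\varphi(1)},\dots,V^{\varphi(\lambda)})=\lambda!\;\mathbb E\big[g(V^1,\dots,V^\lambda)\,\mathbf 1_{h(V^1)<\dots<h(V^\lambda)}\big].$$

*The identity extends to signed $g$ if either side is finite for $|g|$.*

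*Proof.* Split the left side according to the value of $\varphi$. The $\lambda!$ terms are equal, because the $V^i$ are exchangeable. For signed $g$, take positive and negative parts. □

The second bounds the logarithm. Its lower bound does not depend on the length of the step.

**Lemma 2.3.** *Let $v\in\mathbb R^n$, $s=[v]_1$ and $q=\|v\|^2-s^2$, and suppose $q>0$. For every $b\in\mathbb R$,*

$$-\frac{s^2}{q}\;\le\;-\ln\Big(1+\frac{s^2}q\Big)\;\le\;\ln\|e_1+bv\|^2\;\le\;\frac{s^2}q+2b^2\|v\|^2 .$$

*Proof.* Completing the square gives

$$\|e_1+bv\|^2=1+2bs+b^2\|v\|^2=\frac q{q+s^2}+\Big(b\|v\|+\frac s{\|v\|}\Big)^2 .$$

Dropping the last square yields the middle inequality. The other two follow from $\ln(1+y)\le y$ and $2bs\le s^2/q+b^2q\le s^2/q+b^2\|v\|^2$. □

### 2.1 Limit of the Rate in Large Dimension

We now have one function $\bar\kappa$ in each dimension, with a common cost $C$, and we use the step-size factor $\alpha/n$. To place all dimensions on one probability space, take $\lambda$ independent infinite sequences of i.i.d. standard normal variables. Let $U_n^i\in\mathbb R^n$ consist of the first $n$ terms of the $i$-th sequence, and let $\mathcal N^i$ be its first term. From here on, subscripts indicate the dimension. Define the unsorted sum and its components by

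$$G_n=\sum_{i=1}^\mu w_iU_n^i\sim\mathcal N(0,I_n/\mu_{\mathrm w}),\qquad s=[G_n]_1=\sum_{i=1}^\mu w_i\mathcal N^i,\qquad q_n=\|G_n\|^2-s^2 .$$

By the strong LLN, almost surely,

$$\|U_n^i\|^2/n\to1,\qquad \|G_n\|^2/n\to1/\mu_{\mathrm w},\qquad q_n/n\to1/\mu_{\mathrm w}. \tag{5}$$

We make two assumptions.

**(A4)** The learning rate $\kappa_n:=\bar\kappa(e_1,\frac\alpha nG_n)$ converges almost surely to a finite limit of the form $\bar\kappa^\infty(\mathcal N^1,\dots,\mathcal N^\mu)$.

**(B)** There is a constant $K\ge0$ such that, for every $n$ and every $v\in\mathbb R^n$,
$$\bar\kappa(e_1,v)\le K\qquad\text{or}\qquad\|e_1+\bar\kappa(e_1,v)v\|\le1 .$$

In [5], $\bar\kappa$ is required to be either bounded or the perfect line search. Both cases satisfy (B), which only asks that a learning rate above $K$ never increase $f$.

**Theorem 2.4.** *Assume (A4) and (B). Then the logarithm in (2), with step-size factor $\alpha/n$, is integrable for all $n\ge4$, and*

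$$\lim_{n\to\infty}n\,\mathrm{CR}\Big(\frac\alpha n,\mathbf w,\bar\kappa\Big)=-\frac{\mathbb E\big[2\alpha\kappa^\infty S^\varphi_{\mathcal N}+(\alpha\kappa^\infty)^2/\mu_{\mathrm w}\big]}{2(\lambda+C)}, \tag{6}$$

*where $\kappa^\infty=\bar\kappa^\infty(\mathcal N^{\varphi(1)},\dots,\mathcal N^{\varphi(\mu)})$.*

*Proof.* Put $R_n=\|e_1+\frac\alpha n\kappa_nG_n\|^2$. Let $A_n$ be the event that $\|e_1+\frac\alpha nU_n^i\|$ is strictly increasing in $i=1,\dots,\lambda$, and let $F_n=\mathbf 1_{A_n}\,n\ln R_n$.

*Majorant.* By (B), $\kappa_n\le K$ or $\ln R_n\le0$. In both cases, Lemma 2.3 gives

$$|F_n|\le D_n:=\frac{ns^2}{q_n}+2\alpha^2K^2\,\frac{\|G_n\|^2}n .$$

By (5), $D_n\to D:=\mu_{\mathrm w}s^2+2\alpha^2K^2/\mu_{\mathrm w}$ almost surely. The variables $\mu_{\mathrm w}s^2$ and $\mu_{\mathrm w}q_n$ are independent, with laws $\chi^2_1$ and $\chi^2_{n-1}$. Since $\mathbb E[1/\chi^2_{n-1}]=1/(n-3)$ for $n\ge4$,

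$$\mathbb ED_n=\frac n{n-3}+\frac{2\alpha^2K^2}{\mu_{\mathrm w}}\;\longrightarrow\;\mathbb ED .$$

In particular, $F_n$ is integrable. Lemma 2.2 gives the asserted integrability and

$$n\,\mathrm{CR}\Big(\frac\alpha n,\mathbf w,\bar\kappa\Big)=-\frac{\lambda!\;\mathbb EF_n}{2(\lambda+C)}. \tag{7}$$

*Almost sure limit.* By (5),

$$n\big(\|e_1+\tfrac\alpha nU_n^i\|^2-1\big)=2\alpha\mathcal N^i+\alpha^2\|U_n^i\|^2/n\to2\alpha\mathcal N^i+\alpha^2 .$$

These limits are almost surely distinct, so $\mathbf 1_{A_n}\to\mathbf 1_A$, where $A=\{\mathcal N^1<\dots<\mathcal N^\lambda\}$. With $k=\lim\kappa_n$ from (A4), we also have

$$n(R_n-1)=2\alpha\kappa_ns+\alpha^2\kappa_n^2\|G_n\|^2/n\to Y:=2\alpha ks+(\alpha k)^2/\mu_{\mathrm w}.$$

Hence $n\ln R_n\to Y$ and $F_n\to F:=\mathbf 1_AY$ almost surely, with $|F|\le D$.

*Expectations.* Fatou's lemma for the nonnegative variables $D_n\pm F_n$ gives

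$$\mathbb ED\pm\mathbb EF\le\mathbb ED+\liminf_n(\pm\mathbb EF_n).$$

Thus $\mathbb EF_n\to\mathbb EF$. By Lemma 2.2 applied to the $\mathcal N^i$, the expectation in (6) equals $\lambda!\,\mathbb EF$. So (6) follows from (7). □

## 3 PERFECT LINE SEARCH

Perfect line search minimizes the parabola $\kappa\mapsto\|x\|^2+2\kappa\langle x,v\rangle+\kappa^2\|v\|^2$ over $\kappa\ge0$. It therefore returns

$$\bar\kappa_{\mathrm{PLS}}(x,v)=\langle x,v\rangle^-/\|v\|^2, \tag{8}$$

which we set to $0$ when $v=0$. As in [5], its cost is $C=0$.

**Theorem 3.1.** *Let $n\ge2$ and $\alpha>0$. With perfect line search, (3) and (4) hold with*

$$\mathrm{CR}(\alpha,\mathbf w,\bar\kappa_{\mathrm{PLS}})=-\frac1{2\lambda}\,\mathbb E\left[\mathbf 1_{[S_U^\varphi]_1<0}\,\ln\left(1-\frac{[S_U^\varphi]_1^2}{\|S_U^\varphi\|^2}\right)\right]\in(0,\infty), \tag{9}$$

*where $\varphi$ sorts the values $\|e_1+\alpha U^i\|$. Moreover,*

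$$\lim_{n\to\infty}n\,\mathrm{CR}\Big(\frac\alpha n,\mathbf w,\bar\kappa_{\mathrm{PLS}}\Big)=\frac{\mu_{\mathrm w}}{2\lambda}\,\mathbb E\Big[(S^\varphi_{\mathcal N})^2\,\mathbf 1_{S^\varphi_{\mathcal N}<0}\Big]. \tag{10}$$

*Proof.* Formula (8) is unchanged when $x$ and $v$ are multiplied by the same positive number or the same orthogonal matrix. The first invariance is (A1). For (A2), choose an orthogonal $O$ with $Oy=e_1$. Then $\rho(y,U)=\rho(e_1,OU)$, and $OU=(OU^1,\dots,OU^\lambda)$ has the law of $U$.

For $v\ne0$, (8) gives

$$r(v):=\|e_1+\alpha\bar\kappa_{\mathrm{PLS}}(e_1,\alpha v)v\|^2=1-([v]_1^-)^2/\|v\|^2\le1 .$$

By Lemma 2.3 and $q_n\ge[G_n]_2^2$,

$$|\ln r(G_n)|\le\ln\big(1+(s/[G_n]_2)^2\big).$$

The ratio $s/[G_n]_2$ is a standard Cauchy variable, so the right side is integrable. By Lemma 2.2, so is $\ln r(S_U^\varphi)=2\ln\rho(e_1,U)$. Theorem 2.1 now applies, and (2) becomes (9). The rate is positive because, with probability $2^{-\lambda}$, all the $[U^i]_1$ are negative.

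Since $r\le1$, (B) holds with $K=0$. By (8) and (5),

$$\kappa_n=\frac{n\,s^-}{\alpha\|G_n\|^2}\to\frac{\mu_{\mathrm w}s^-}\alpha$$

almost surely. So (A4) holds, with $\alpha\kappa^\infty=\mu_{\mathrm w}(S^\varphi_{\mathcal N})^-$. The integrand in (6) is then $-\mu_{\mathrm w}\big((S^\varphi_{\mathcal N})^-\big)^2$, which gives (10). □

For $n=1$, the expression in (9) is $+\infty$. Accordingly, each iteration lands on the optimum with probability at least $2^{-\lambda}$, so the optimum is almost surely reached in finite time.

**Remark 3.2 (wording of (A2)).** In [5], (A2) is announced for an arbitrary random starting point $X$, which is equivalent to our wording. The accompanying formula adds that $X$ has a positive density.

Restricting the assumption to such $X$ would not suffice for a prescribed $X_0$. For $n\geq2$, let $\bar\kappa(x,v)=0$ when $x$ is a positive multiple of $e_2$, and let $\bar\kappa=\bar\kappa_{\mathrm{PLS}}$ elsewhere. Then (A1) and the restricted assumption hold and (2) is positive, but the algorithm started at $e_2$ never moves.

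When the iterates have densities, our proof works under the restricted assumption too. Fix a Borel set $B$ and put $g(x)=\mathbb P(\rho(x/\|x\|,U)\in B)-\nu(B)$. Applying the assumption to a positive density $p$ gives $\int gp=0$. Applying it to the positive density $(1+g/2)p$ then gives $\int g^2p=0$. So $g(X_t)=0$ almost surely, which is all that the proof of Theorem 2.1 uses.

## 4 SUMMARY AND DISCUSSION

Theorems 2.1 and 2.4 above give Theorems 2.4 and 2.7 of [5], and Theorem 3.1 gives Theorems 3.3 and 3.4. The only limit theorems used are the strong LLN and Fatou's lemma. No result on Evolution Strategies is assumed.

The fixed-dimension LLN argument is the known one in condensed form. The simplification lies in the integrability and the passage to the limit. The table lists the steps that [5] delegates to other documents and what takes their place here. It is based on the description of these steps in [5], as we did not have access to the supplement [6].

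| Step | In [5] | Here |
|---|---|---|
| Independence of the norm ratios | Lemma 2.3, proved in [6] | One conditional probability |
| Integrability for perfect line search | Adaptation of a proof in [8] | Logarithmic moment of a Cauchy variable |
| Exchange of limit and expectation | Uniform integrability, Lemma A.1 of [6] | One majorant with an exact mean, and Fatou's lemma |
| Assumptions for perfect line search | Lemma 3.2, proved in [6] | Read off from (5) and (8) |

The argument is short for two reasons. First, no learning rate can bring the mean closer to the optimum than the search line passes. The singularity of the logarithm is therefore controlled by the direction alone. Second, the ranking contributes only the constant $\lambda!$ and an indicator, so this direction can be taken exactly Gaussian. What remains to compute is $\mathbb E[1/\chi^2_{n-1}]$, with no tail estimate or truncation.

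The same bound weakens the hypotheses of the limit theorem. Integrability becomes a conclusion, and the alternative between a bounded learning rate and perfect line search is replaced by the single condition (B). As in [5], the population size stays fixed while the dimension grows. Because of the factor $\lambda!$, the method is not suited to the growing populations studied in [2].
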